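# Convex Programs are Optimal Trainers: Sharp Complexity Thresholds for Narrow Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilanci and Ergen showed that a convex program trains two-layer ReLU networks with weight decay to global optimality. In fixed dimension it runs in polynomial time, but its exactness is guaranteed in general only when the width is about the number of samples $n$. We determine what polynomial time can achieve at smaller widths. In every fixed dimension $d\ge3$, rounding the convex program to $m$ neurons leaves an optimality gap of $O(m^{-(d+2)/(d-1)})$ per sample. Our main result is that improving this exponent is NP-hard under randomized reductions, even with any constant multiple of $m$ neurons. The hardness survives Gaussian label noise and gives a sharp threshold. Noisy training can be solved to arbitrary precision in polynomial time from width $O(n^{(d-1)/(2d+1)})$ upward, and it is NP-hard at every smaller power of $n$.

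## 1. Introduction

This paper proves a converse to the convex reformulation of two-layer ReLU networks. For a narrow network the convex program is only a relaxation, and one may hope that a stronger relaxation or a non-convex method does better. We show that, in the worst case and at the level of exponents, no polynomial-time method does. The key is a reduction in which the convex program solves a network flow problem while the width counts the arcs that carry flow.

### 1.1 Related work and overview

Pilanci & Ergen (2020) proved that their program is exact above a critical width $m^*\le n+1$. For general width $m$, the exact algorithm of Arora et al. (2018) takes time exponential in $m$. Most hardness results let the dimension grow (Goel et al., 2021; Froese et al., 2022; Wang & Pilanci, 2023), so they do not address the regime where the convex program is efficient.

The closest earlier result is by Froese & Hertrich (2023), who showed that unregularized training with a prescribed width is NP-hard in fixed dimension. Lee (2026) studies the hardness of minimizing width with two hidden layers. These works do not identify the accuracy or the width at which hardness begins. We find both exponents. The conclusion resembles the optimality of semidefinite relaxations for constraint satisfaction under the Unique Games Conjecture (Raghavendra, 2008), although the methods are unrelated.

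The exponent $(d+2)/(d-1)$ is known in approximation theory, where it governs the squared error of approximating zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996; Bach, 2017; Siegel, 2023). Those lower bounds say that a good narrow network may not exist. Ours says that one cannot be found efficiently when it does exist.

The lower bounds are our main contribution. The matching algorithms build on two known ideas. One is the moment-preserving rounding of Bourgain & Lindenstrauss (1988). The other is the link between sparsity and degrees of freedom (Meyer & Woodroofe, 2000; Poon & Peyré, 2019; Bellec & Zhang, 2021).

A network of width $m$ and its path norm are

$$f(x)=\sum_{j=1}^m(x^Tu_j)_+\alpha_j,\qquad \|f\|_{\rm p}=\sum_{j=1}^m|\alpha_j|\,\|u_j\|_2 .$$

We regard $f$ as carrying its list of neurons. For $X\in\mathbb R^{n\times d}$ with rows $x_i$, labels $y$, and $\beta>0$, put

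$$L_y(f)=\tfrac12\|f(X)-y\|_2^2+\beta\|f\|_{\rm p}. \tag{1}$$

Rescaling each neuron so that $|\alpha_j|=\|u_j\|_2$ shows that minimizing (1) is the same as training with weight decay $\frac\beta2\sum_j(\|u_j\|_2^2+\alpha_j^2)$. Let $p_m^*(y)$ be the minimum at width at most $m$, and let $p^*(y)=\min_m p_m^*(y)$.

We call $(X,y,\beta)$ **normalized** if $\|x_i\|_2\le1$ for all $i$ and $p^*(y)\le\beta$. The second condition holds whenever the labels come from a network of path norm at most one. It only fixes the units, since dividing $y$ and $\beta$ by $B$ divides $p^*/\beta$ by $B$.

Throughout, $d\ge3$ is fixed and

$$\kappa=\frac{d+2}{d-1},\qquad \rho=\frac1{1+\kappa}=\frac{d-1}{2d+1}.$$

Positive constants $c,C$ depend only on $d$, and in Section 5 also on a fixed integer $R$. Inputs to algorithms are rational, except that noisy labels are read digit by digit.

## 2. Convex Duality below the Critical Width

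Let $D_1,\dots,D_P$ be the distinct matrices $D(u)=\mathrm{Diag}(1[Xu\ge0])$. There are $P\le Cn^{d-1}$ of them, and they can be listed in polynomial time. The theorem of Pilanci & Ergen (2020) gives

$$p^*(y)=\min_{v_i,w_i}\ \frac12\Big\|\sum_{i=1}^PD_iX(v_i-w_i)-y\Big\|_2^2+\beta\sum_{i=1}^P\big(\|v_i\|_2+\|w_i\|_2\big), \tag{2}$$

subject to $(2D_i-I)Xv_i\ge0$ and $(2D_i-I)Xw_i\ge0$. Each nonzero block is a neuron. Equivalently,

$$p^*(y)=\min_z\ \tfrac12\|z-y\|_2^2+\beta\gamma(z), \tag{3}$$

where $\gamma$ is their Neural Gauge, the gauge of $\mathcal K=\mathrm{conv}\{\pm(Xu)_+:\|u\|_2\le1\}$.

We recall some standard facts, valid for the gauge of any compact symmetric convex set. The minimizer $z(y)$ is a proximal map. It is firmly nonexpansive, and almost everywhere it has a symmetric positive semidefinite Jacobian. With $v=y-z$, it is characterized by

$$v\in\beta\mathcal K^\circ,\qquad v^Tz=\beta\gamma(z).$$

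Define the **active face** $\mathcal F(y)=\{a\in\mathcal K:v^Ta=\beta\}$, which may be empty, and let $r(y)$ be the dimension of its linear span. Given the first condition, the second says that $z\in\mathrm{cone}\,\mathcal F(y)$. Hence

$$z(y+sa)=z(y)+sa\qquad\text{for } a\in\mathcal F(y),\ s\ge0. \tag{4}$$

### 2.1 A geometric insight: neurons as arcs of a flow

Think of neurons $(1,p,q)\in\mathbb R^3$ as signed masses in the $(p,q)$-plane. Inputs whose third coordinate is zero detect only the total mass in each row $p$. Inputs whose second coordinate is zero detect only the total mass in each column $q$.

Now treat rows and columns as the vertices of a bipartite graph. A neuron becomes an arc, directed according to its sign, and fitting the labels becomes conservation of flow. By prescribing the dual variable we choose which arcs are available. Finding a flow is easy, but finding one with few arcs is as hard as Set Cover.

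One such gadget gives too small a gap. We therefore thicken the two planes of inputs into thin ellipsoids. The data can then separate many copies of the gadget, while seeing little more than row and column sums within each copy. Packing the copies densely yields the exponent $\kappa$.

## 3. Exact Exponents for Polynomial-time Training

**Theorem 1.** *Consider normalized instances $(X,y,\beta)$ and widths $m\le n$.*

*(a) A deterministic polynomial-time algorithm returns a network of width at most $m$ with*
$$L_y(f)\le p^*(y)+Cnm^{-\kappa}.$$

*(b) Fix $\varepsilon>0$ and an integer $R\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every input, a network of width at most $Rm$ with*
$$L_y(f)\le p_m^*(y)+nm^{-\kappa-\varepsilon}.$$

The next theorem concerns noisy labels $y=\bar y+g$, where $(X,\bar y,\beta)$ is normalized and $g\sim N(0,I_n)$. The algorithm is not given $\bar y$.

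**Theorem 2.**

*(a) Let $\beta\ge n^\rho$ and $0<\varepsilon<1$. There is an algorithm, polynomial in the input size and $\log(1/\varepsilon)$, that with probability at least $1-4e^{-n^\rho}$ returns a network of width at most $Cn^\rho$ with*
$$L_y(f)\le p^*(y)+\varepsilon.$$
*In particular, it solves the training problem to accuracy $\varepsilon$ at every width $m\ge Cn^\rho$.*

*(b) Fix a rational $a\in(0,\rho)$ and an integer $R\ge1$. Let $m=\lfloor n^a\rfloor$ and $\beta=\lceil n^\rho\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every normalized $(X,\bar y,\beta)$, a network of width at most $Rm$ with*
$$L_y(f)\le p_m^*(y)+1$$
*with probability at least $2/3$ over the noise and its own coins.*

**Remark 3.1.** The proof of Theorem 1(b) also shows that estimating the number $p_m^*$ within $nm^{-\kappa-\varepsilon}$ is hard. By Theorem 1(a), the value of (2) estimates it within $Cnm^{-\kappa}$. So under the same assumption, no relaxation solvable in polynomial time has a better worst-case exponent than (2).

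**Remark 3.2.** The threshold $n^\rho$ equals $n^{2/7}$ for $d=3$, and $\rho$ increases to $1/2$ with $d$. It is also the width that balances the approximation error $m^{-\kappa}$ against the estimation error $m/n$. That balance gives the near-minimax rate for norm-bounded networks (Parhi & Nowak, 2023). Training thus becomes tractable at the width that statistics already calls for.

**Remark 3.3.** Under the randomized Exponential Time Hypothesis, the factor $m^{-\varepsilon}$ in Theorem 1(b) can be replaced by a negative power of $\log m$. See Section 5.5.

Section 4 proves parts (a), and Section 5 proves parts (b).

## 4. Training Narrow Networks through the Convex Program

### 4.1 A polyhedral version of the program

For $0<\delta\le1/2$ there is a polytope $\mathcal B'$ between the Euclidean balls of radii $1-\delta$ and $1$ that has a rational linear lift of size polynomial in $\log(1/\delta)$. The lift is explicit (Ben-Tal & Nemirovski, 2001; Kocuk, 2021). Put

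$$\mathcal K'=\mathrm{conv}\{\pm(Xu)_+:u\in\mathcal B'\},\qquad\text{so that}\quad(1-\delta)\mathcal K\subseteq\mathcal K'\subseteq\mathcal K.$$

Let $\gamma',z',\mathcal F',r'$ be the objects of Section 2 for $\mathcal K'$.

**Lemma 3.** *For rational $y$, a network of width at most $r'(y)$ with $L_y(f)\le p^*(y)+\delta\|y\|_2^2$ can be computed in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Replace the block norms in (2) by the gauge of $\mathcal B'$. Merging neurons with the same pattern and sign shows that the result is (3) with $\gamma'$ in place of $\gamma$. Its value is at most $p^*/(1-\delta)\le p^*+\delta\|y\|_2^2$. It is a convex quadratic program of polynomial size, so it can be solved exactly in polynomial time (Kozlov et al., 1980).

The solution expresses $z'(y)$ as a nonnegative combination of neurons in $\mathcal F'(y)$. Carathéodory elimination keeps a linearly independent subset of them. The coefficients still sum to $v^Tz'/\beta=\gamma'(z')$, which bounds the path norm. ∎

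### 4.2 Rounding: proof of Theorem 1(a)

On the unit sphere define the metric

$$\varrho(u,w)=\|u-w\|_2+\tfrac1n\#\{i:D(u)_{ii}\ne D(w)_{ii}\}.$$

For $h\le1$, an $h$-separated set has at most $Ch^{-(d-1)}$ points (Appendix A.1). If $D(u)_{ii}\neq D(w)_{ii}$, then $|x_i^Tu|\le\|u-w\|_2$. Therefore

$$\varrho(u,w)\le h\quad\Longrightarrow\quad\|(D(u)-D(w))Xu\|_2\le\sqrt n\,h^{3/2}. \tag{5}$$

By Lemma 3, compute $f$ with $L_y(f)<p^*+\min\{\beta,nm^{-\kappa}\}$. Then $\|f\|_{\rm p}\le2$. After rescaling and a sufficiently small perturbation, its $u_j$ are rational unit vectors.

Greedily choose a maximal $h$-separated subset of the $u_j$, and assign each neuron to a center within distance $h$. Split the classes by the sign of $\alpha_j$. Then cut them into groups of mass $\sum|\alpha_j|\le h^{d-1}$, dividing neurons if necessary. This gives at most $Ch^{-(d-1)}$ groups.

For each group consider the polytope

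$$\Big\{a\ge0:\ \sum_ja_j=\sum_j|\alpha_j|,\quad\sum_ja_ju_j=\sum_j|\alpha_j|u_j\Big\}.$$

Its vertices have at most $d+1$ nonzero entries. Write $(|\alpha_j|)_j$ as a convex combination of vertices, which takes polynomial time. Replace it by a vertex drawn from this distribution, independently for each group.

The path norm is unchanged, and each group's output changes by a vector of mean zero. The linear part $D(w)X\sum_ja_ju_j$ at the center $w$ is preserved. By (5), the change therefore has norm at most $2h^{d-1}\sqrt n\,h^{3/2}$. The expected increase of $L_y$ is at most

$$Ch^{-(d-1)}\cdot h^{2(d-1)}nh^3=Cnh^{d+2}.$$

The method of conditional expectations attains this bound deterministically. Taking $h$ to be a large constant times $m^{-1/(d-1)}$ gives width at most $m$ and the stated error.

If this requires $h>1$, then $m\le C$ and we return the zero network. It satisfies $L_y(0)-p^*=\frac12\|z(y)\|_2^2\le n/2$. ∎

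### 4.3 Noisy labels: proof of Theorem 2(a)

**Lemma 4.** *If $(X,\bar y,\beta)$ is normalized and $\beta\ge n^\rho$, then $r'(\bar y+g)\le Cn^\rho$ with probability at least $1-2e^{-n^\rho}$. The constant does not depend on $\delta$.*

*Proof.* Put $\Delta(g)=z'(\bar y+g)-z'(\bar y)$ and $S=g^T\Delta$. Firm nonexpansiveness gives $\|\Delta\|_2^2\le S$. By (4), the Jacobian $J$ of $\Delta$ is the identity on the span of the active face. Since $J\succeq0$, we have $\det(I+J)\ge2^{r'}$ almost everywhere.

The map $g\mapsto g+\Delta(g)$ is Lipschitz and injective. Changing variables in the Gaussian integral gives

$$1\ge\mathbb E\Big[\det(I+J)\,e^{-S-\|\Delta\|_2^2/2}\Big]\ge\mathbb E\big[2^{r'}e^{-3S/2}\big].$$

So $r'\log2\le\frac32S+n^\rho$, except with probability $e^{-n^\rho}$.

It remains to bound $S$. Let $\Phi(z)=\frac12\|z-\bar y\|_2^2+\beta\gamma'(z)$. Normalization and $\gamma'\le2\gamma$ give $\Phi(z'(\bar y))\le2\beta$. Since $z'(\bar y+g)$ minimizes $\Phi(z)-g^Tz$, its $\Phi$-value is at most $2\beta+S$. Hence $\gamma'(\Delta)\le4+S/\beta$.

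Let $Q$ be the distance from $g$ to $\frac14n^\rho\mathcal K^\circ$. As $\gamma\le\gamma'$,

$$S\le Q\sqrt S+\tfrac14n^\rho(4+S/\beta)\le\tfrac12Q^2+\tfrac34S+n^\rho .$$

Thus $S\le2Q^2+4n^\rho$. Appendix A.2 shows that

$$\mathbb P\big(g\in\tfrac14n^\rho\mathcal K^\circ\big)\ge e^{-Cn^\rho}. \tag{6}$$

Every closed set $A$ satisfies $\mathbb E\,e^{\mathrm{dist}(g,A)^2/4}\le1/\mathbb P(g\in A)$ (Maurey, 1991). So $Q^2\le Cn^\rho$, except with probability $e^{-n^\rho}$. ∎

The algorithm truncates $y$ to a rational $\tilde y$ with $\|y-\tilde y\|_\infty\le\delta'$ and applies Lemma 3. We check its width and its accuracy.

*Width.* For a face $\mathcal F$ of $\mathcal K'$, possibly empty, let $Y_{\mathcal F}=\{y:\mathcal F'(y)=\mathcal F\}$. This set is convex, because it is the sum of $\mathrm{cone}\,\mathcal F$ and

$$\{v:\ v^Ta=\beta\text{ on }\mathcal F,\ \ v^Ta<\beta\text{ on }\mathcal K'\setminus\mathcal F\}.$$

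If the $2n$ points $y\pm n\delta'\mathbf e_i$ lie in $Y_{\mathcal F}$, then so does $\tilde y$. Each coordinate line meets $Y_{\mathcal F}$ in an interval, and the Gaussian density is below one. Hence

$$\mathbb P(y\in Y_{\mathcal F},\ \tilde y\notin Y_{\mathcal F})\le2n^2\delta'.$$

The polytope $\mathcal K'$ is a linear image of a polyhedron with polynomially many inequalities, so the logarithm of its number of faces is polynomial. Polynomially many digits therefore ensure $r'(\tilde y)=r'(y)$, except with probability $e^{-n}$. Lemma 4 now bounds the width.

*Accuracy.* Normalization gives $\|\bar y\|_2\le\sqrt n+\sqrt{2\beta}$. Also $\|g\|_2\le3\sqrt n$, except with probability $e^{-n}$. The output and a true minimizer both have residuals of norm $O(\sqrt{n+\beta})$. Taking $\delta$ and $\delta'$ at most $c\varepsilon/(n+\beta)$ makes the total error at most $\varepsilon$. ∎

## 5. Proof of the Main Result (Theorems 1(b) and 2(b))

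Fix $R$. We reduce from the following gap version of Set Cover, which is NP-hard (Bellare et al., 1993). We are given a family of sets covering a universe of size $\ell$, and an integer $k$ no larger than the number of sets. In the YES case, $k$ sets suffice to cover the universe. In the NO case, more than $4Rk$ are needed.

### 5.1 Flows with few arcs

We use the standard encoding of Set Cover as a directed flow problem. For each set, draw a directed path of $\ell$ arcs from a common root to a vertex representing that set. The paths share only the root. Then draw an arc from each set to each of its elements. Let $N$ bound the numbers of vertices and arcs, and identify the vertices with distinct integers in $[N]$. We may assume that $N$ is large.

Let $\phi^0$ send one unit from the root to each element, through the first set containing it. Write $\mathrm{div}$ for net outflow. For $\phi\ge0$ define

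$$\mathrm{viol}(\phi)=\sum_\nu|\mathrm{div}\,\phi(\nu)-\mathrm{div}\,\phi^0(\nu)|.$$

**Lemma 5.** *In the YES case, some $\phi$ with $0\le\phi\le\ell$ and $\mathrm{viol}(\phi)=0$ uses at most $2\ell k$ arcs. In the NO case, every $\phi\ge0$ that uses at most $4R\ell k$ arcs has $\mathrm{viol}(\phi)\ge1/(2N)$.*

*Proof.* For the first claim, route the flow through a cover of size at most $k$.

For the second, suppose $\mathrm{viol}(\phi)<1/(2N)$. Each element receives more than $1/2$, so it receives at least $1/(2N)$ from some set. Every arc on the path to that set carries at least $1/(2N)-\mathrm{viol}(\phi)>0$. These sets form a cover, so more than $4R\ell k$ arcs are used. ∎

Both lower bounds follow from the next statement.

**Proposition 6.** *Fix $\sigma\in\{0,1\}$ and let $D=7(2d+5)$. Let $M$ be the $(d-1)$th power of a positive integer, and let $\beta\ge N^DM$ be an integer. Put*

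$$m=2\ell kM,\qquad n=N^D\beta M^\kappa,\qquad G=N^{16-D}\beta,$$

*and assume $n\le2^N$. In randomized time polynomial in $n$ one can construct rational $X,\bar y$ and a network $f_0$ with the following property. Let $y=\bar y+\sigma g$, with $g$ an independent standard Gaussian vector. With probability $1-o(1)$ as $N\to\infty$, the instance $(X,\bar y,\beta)$ is normalized and*

$$\text{YES}\ \Rightarrow\ p_m^*(y)\le L_y(f_0)+G,\qquad\quad\text{NO}\ \Rightarrow\ p_{Rm}^*(y)\ge L_y(f_0)+4G.$$

Sections 5.2–5.4 prove it.

### 5.2 The construction

Set

$$H=M^{-1/(d-1)},\qquad\theta=N^{-7},\qquad h=\theta H,\qquad t=\theta^{2d+2},\qquad\lambda=\beta/n.$$

Here $H$ is the spacing between copies, $h$ the spacing within a copy, $\theta$ the thickness of the ellipsoids, and $t$ the scale of the output weights. Substitution gives

$$\lambda=\theta^{2d+5}H^{d+2}=\frac{th^3}{M},\qquad n\lambda t=N^5G,\qquad G\ge N^{16}M. \tag{7}$$

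**Neurons.** Put a vertex in class 1 or class 2 according to whether its distance from the root is even or odd. Each arc $e$ has an endpoint $\nu$ in class 1 and an endpoint $\nu'$ in class 2. Let $w_e=(\nu,\nu',0,\dots,0)\in\mathbb Z^{d-1}$. Let $s_e=1$ if $e$ leaves $\nu$, and $s_e=-1$ otherwise. At any vertex, the sum of $s_e\phi_e$ over incident arcs equals $\mathrm{div}\,\phi$ in class 1 and $-\mathrm{div}\,\phi$ in class 2.

The copies are indexed by the $M$ points $o\in\{0,H,\dots,1-H\}^{d-1}$. Give them independent uniform signs $\tau_o$. For a flow $\phi\geq0$ define

$$u_{oe}=(1,\,o+hw_e),\qquad f_\phi(x)=\frac tM\sum_{o,e}\tau_os_e\phi_e\,(x^Tu_{oe})_+ .$$

Let $f_0=f_{\phi^0}$. If $0\le\phi\le\ell$, then $\|f_\phi\|_{\rm p}\le CtN^2\le\theta$.

**Inputs.** Write $u=(u^0,u')\in\mathbb R\times\mathbb R^{d-1}$ and $\bar u=u'/u^0$. Let $A_1'$ multiply the second coordinate of $\mathbb R^{d-1}$ by $\theta$, and let $A_2'$ multiply the first by $\theta$. Put $A_bu=(u^0,A_b'u')$.

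An input is $x=A_b\xi$, where $b$ is uniform on $\{1,2\}$ and $\xi$ is independent and uniform on the unit sphere. We write $\|\cdot\|$ for the $L^2$ norm under this distribution.

**Dual certificate.** Fix a smooth, efficiently computable $\chi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ on $\|\cdot\|_\infty\le1/4$ and $0$ on $\|\cdot\|_\infty\ge1/2$. The cells

$$\Omega_{oe}=\{u:\ u^0\ne0,\ \|\bar u-o-hw_e\|_\infty<h/8\}$$

are disjoint. Define

$$\eta(u)=\|u\|_2\sum_{o,e}\tau_os_e\,\chi\big(4(\bar u-o-hw_e)/h\big),$$

with $\eta=0$ outside the cells. This function is even and positively homogeneous. It satisfies $|\eta(u)|\le\|u\|_2$ and $\eta(u_{oe})=\tau_os_e\|u_{oe}\|_2$. So the slack

$$\mathrm{sl}(f)=\sum_j\big(|\alpha_j|\|u_j\|_2-\alpha_j\eta(u_j)\big)$$

is a sum of nonnegative terms, and it vanishes on every $f_\phi$.

We realize $\eta$ as the correlation of neurons with a residual. Let $T\zeta(u)=\mathbb E_\xi[\zeta(\xi)(\xi^Tu)_+]$. The following lemma is proved in Appendix A.3.

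**Lemma 7.** *Let $0<\delta\le1$. Let $\psi$ be an even smooth function on the sphere, supported on a set of probability at most $s$, whose derivatives of each order $j\le2d$ are $O(\delta^{-j})$. Then $\psi=T\zeta$ for a function $\zeta$ with*

$$\|\zeta\|_{L^2}\le C\sqrt s\,\delta^{-(d+2)/2},\qquad\|\zeta\|_\infty\le C\delta^{-(2d+1)/2}.$$

*If $\psi$ is efficiently computable, then $\zeta$ can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\delta$ and $1/\varepsilon$.*

Unit vectors $u$ in the support of $\eta\circ A_b^{-1}$ have $|u^0|\ge c$ and $c\le\|A_b^{-1}u\|_2\le C$. So Lemma 7 applies with $\delta=\theta h$, and gives $\zeta_b$ with $T\zeta_b=\eta\circ A_b^{-1}$. Write $\zeta=\zeta_b(\xi)$. By (7),

$$\mathbb E[\zeta\,(x^Tu)_+]=\eta(u),\qquad\lambda\|\zeta\|^2\le C\theta,\qquad\lambda\|\zeta\|_\infty\le C\theta^4H^{3/2}\le1. \tag{8}$$

**Labels.** Draw $n$ independent pairs $(b_i,\xi_i)$ and set

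$$x_i=A_{b_i}\xi_i,\qquad\zeta_i=\zeta_{b_i}(\xi_i),\qquad\bar y_i=f_0(x_i)+\lambda\zeta_i .$$

For a network $f$, put $F=f-f_0$. Then

$$L_y(f)-L_y(f_0)=\sum_{i=1}^nW_i+\beta\big(\|f\|_{\rm p}-\|f_0\|_{\rm p}\big),\qquad W_i=\tfrac12F(x_i)^2-(\lambda\zeta_i+\sigma g_i)F(x_i). \tag{9}$$

By (8) and $\mathrm{sl}(f_0)=0$, the mean of (9) given the signs is $n\mathcal E(f)$, where

$$\mathcal E(f)=\tfrac12\|f-f_0\|^2+\lambda\,\mathrm{sl}(f).$$

### 5.3 The gap in expectation

**Lemma 8.** *In the YES case, the flow $\phi$ of Lemma 5 gives a network $f_\phi$ of width at most $m$ with $\mathbb E_\tau[n\mathcal E(f_\phi)]\le CN^{-2}G$.*

*Proof.* The width bound is immediate, and the slack is zero. Put $a_e=s_e(\phi_e-\phi_e^0)$, so that

$$f_\phi-f_0=\frac tM\sum_o\tau_oF_o,\qquad F_o(x)=\sum_ea_e(x^Tu_{oe})_+ .$$

We have $\sum_e|a_e|\le N^2$, and the $a_e$ sum to zero at every vertex. This has two consequences.

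First, $F_o$ is small. For $x=A_b\xi$ we have $x^Tu_{oe}=\xi^TA_bu_{oe}$. The vector $A_bu_{oe}$ is within $N\theta h$ of a vector that depends only on $o$ and the class-$b$ endpoint of $e$. Cancellation at these endpoints gives $|F_o(x)|\le N^3\theta h$.

Second, $F_o$ is rarely nonzero. The vertex sums give $\sum_ea_eu_{oe}=0$, so $F_o(x)=0$ whenever all the $x^Tu_{oe}$ have the same sign. This holds unless $|\xi^TA_b(1,o)|\le2Nh$. That event has probability at most $CNh$, since $\|A_b(1,o)\|_2\ge1$.

Hence $\|F_o\|^2\le CN^7\theta^2h^3=CN^{-7}h^3$. The random signs remove the cross terms, so

$$\mathbb E_\tau\,\mathcal E(f_\phi)\le CN^{-7}\,\frac{t^2h^3}{M}=CN^{-7}\lambda t .$$

Now apply (7). ∎

**Lemma 9.** *In the NO case, for all signs, every network $f$ of width at most $Rm$ has $n\mathcal E(f)\ge cN^2G$.*

*Proof.* **Test functions.** For a copy $o$ and a vertex $\nu$ of class $b$, define

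$$\psi_{o\nu}(u)=|u^0|\,\chi\big(A_b'(\bar u-o-h\nu\mathbf e_b)/h\big),$$

with value zero when $u^0=0$. We claim that for $u\in\Omega_{o'e}$,

$$\psi_{o\nu}(u)=\begin{cases}|u^0|&\text{if }o'=o\text{ and }\nu\text{ is an endpoint of }e,\\0&\text{otherwise.}\end{cases} \tag{10}$$

Suppose $o'=o$. Coordinate $b$ of the argument of $\chi$ is within $1/8$ of an integer, and that integer is zero exactly when $\nu$ is an endpoint of $e$. The other coordinates have magnitude at most $\max\{1/8,\theta(N+1)\}\le1/4$. If instead $o'\ne o$, some coordinate has magnitude at least $\theta(H/h-N-1)\ge3/4$. This proves (10).

Within class $b$, the centers $A_b'o/h+\nu\mathbf e_b$ are at least $1$ apart in $\ell_\infty$. So at any $u$, at most one test function of each class is nonzero.

**Reading flows from a network.** Call neuron $j$ *regular* if $u_j$ lies in some $\Omega_{oe}$ and $\alpha_j$ has sign $\tau_os_e$. Every other neuron contributes at least $|\alpha_j|\|u_j\|_2$ to the slack. For each copy define a flow

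$$\phi^{(o)}_e=\frac Mt\sum_{j\text{ regular},\ u_j\in\Omega_{oe}}|\alpha_ju_j^0|.$$

There are at most $Rm=2R\ell kM$ neurons, so at least half of these flows use at most $4R\ell k$ arcs. Lemma 5 gives $\sum_o\mathrm{viol}(\phi^{(o)})\ge M/(4N)$.

Let $\mu_{o\nu}$ be $\sum_j\alpha_j\psi_{o\nu}(u_j)$ minus the same sum for $f_0$. By (10), the regular neurons and $f_0$ together contribute

$$\pm\frac tM\big(\mathrm{div}\,\phi^{(o)}(\nu)-\mathrm{div}\,\phi^0(\nu)\big)$$

to $\mu_{o\nu}$. The other neurons contribute at most $2\,\mathrm{sl}(f)$ in total absolute value. Therefore

$$\frac t{4N}\le\sum_{o,\nu}|\mu_{o\nu}|+2\,\mathrm{sl}(f). \tag{11}$$

**The data detect the violations.** Fix a class $b$. Let $\psi=\sum\mathrm{sign}(\mu_{o\nu})\,\psi_{o\nu}\circ A_b^{-1}$, summed over all copies and all vertices of that class. Each summand has the form

$$u\mapsto\pm|u^0|\,\chi\big((\bar u-A_b'o-h\nu\mathbf e_b)/h\big),$$

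which varies at scale $h$ in every direction. So Lemma 7 applies with $\delta=h$ and $s=CNMh^{d-1}$. It gives $\psi=T\tilde\zeta$ with $\|\tilde\zeta\|_{L^2}\le C\sqrt{NM}\,h^{-3/2}$. By homogeneity and Cauchy–Schwarz,

$$\sum_{o}\sum_{\nu\text{ in class }b}|\mu_{o\nu}|=\mathbb E_\xi\big[\tilde\zeta(\xi)F(A_b\xi)\big]\le C\sqrt{NM}\,h^{-3/2}\|F\|.$$

With (11), either $\mathrm{sl}(f)\ge t/(16N)$ or $\|F\|^2\ge cN^{-3}t^2h^3/M$. In both cases $\mathcal E(f)\ge cN^{-3}\lambda t$, and (7) finishes the proof. ∎

### 5.4 Sampling, noise and finite precision

Each event below has probability $1-o(1)$. Since $m\le2NM$ and $\log n\le N$, we have

$$m\log n=o(G),\qquad G=o(\beta),\qquad m,\beta\le n. \tag{12}$$

We assume throughout that $\|g\|_2\le3\sqrt n$. Then $\|y\|_2\le5\sqrt n$.

**Normalization.** By (8), $\mathbb E\,L_{\bar y}(f_0)\le C\theta\beta$. Markov's inequality gives $L_{\bar y}(f_0)\le\beta/2$. On this event $g^T(\bar y-f_0(X))$ has conditional variance at most $\beta$, so

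$$L_y(f_0)\le\tfrac{\sigma^2}2\|g\|_2^2+\beta. \tag{13}$$

**Moments.** If $\|f\|_{\rm p}\le2$, then $|F|\le3$ and $|W_i|\le|F(x_i)|(3+|g_i|)$. Given the signs, it follows that

$$\mathbb E|W_i|^q\le q!\,C^q\,\mathcal E(f)\qquad\text{for all integers }q\ge2. \tag{14}$$

**YES case.** Lemma 8 and Markov's inequality give $n\mathcal E(f_\phi)\le G/N$. By (14), the quantity (9) then has mean and variance $O(G/N)$. Chebyshev's inequality gives $L_y(f_\phi)\le L_y(f_0)+G/2$.

**NO case, large path norm.** Condition on $X$ and $\bar y$. As $f$ ranges over networks of width at most $Rm$, the vector $f(X)-\bar y$ lies in a union of at most $P^{Rm}$ subspaces of dimension at most $dRm+1$. A chi-square tail bound and a union bound show that the projection of $g$ onto each has squared norm at most $Cm\log n$. Completing the square gives

$$L_y(f)\ge\tfrac{\sigma^2}2\|g\|_2^2-Cm\log n+\beta\|f\|_{\rm p}.$$

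By (12) and (13), every such $f$ with $\|f\|_{\rm p}>2$ has $L_y(f)\ge L_y(f_0)+5G$.

**NO case, small path norm.** Consider the networks of width at most $Rm$ and path norm at most $2$. Discretizing their directions and output weights gives a net of at most $n^{Cm}$ such networks. It approximates each one within $n^{-3}$, both in path norm and uniformly on the unit ball.

For $f$ in the net, Bernstein's inequality under (14) and Lemma 9 give

$$\mathbb P\Big(L_y(f)-L_y(f_0)\le\tfrac12n\mathcal E(f)\ \Big|\ \tau\Big)\le e^{-cn\mathcal E(f)}\le e^{-cN^2G}.$$

By (12), a union bound gives $L_y(f)\ge L_y(f_0)+6G$ on the whole net. Passing to the nearest net point changes $L_y$ by at most $1$. So $L_y(f)\ge L_y(f_0)+5G$ for all networks of width at most $Rm$.

**Finite precision.** Replace each $x_i$ by a rational point of the unit ball, and each $\bar y_i$ by a rational number, within $n^{-6}$. By Lemma 7, these can be generated in time polynomial in $n$. The noise is added afterwards.

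For networks of path norm at most $n$, this changes $L_y$ and $L_{\bar y}$ by at most $1$. Networks of larger path norm have objective at least $\beta n$, which exceeds $L_y(f_0)+4G$. The margins above absorb these errors, and Proposition 6 follows. ∎

### 5.5 Choosing the parameters

Suppose an algorithm returns a network $f$ of width at most $Rm$ with $L_y(f)\le p_m^*+G$ on normalized instances. Run it on the instance of Proposition 6, stopping at its time bound. Answer YES if the output has width at most $Rm$ and $L_y(f)-L_y(f_0)$, computed to accuracy $1$, is below $3G$. This decides the Set Cover instance with probability at least $2/3-o(1)$.

The polynomially many digits of noise that are read can be sampled with negligible statistical error. It remains to choose parameters with $n$ polynomial in $N$. Take $M=N^{q(d-1)}$ for a large constant integer $q$.

*Theorem 1(b).* Take $\sigma=0$ and $\beta=N^DM$. Since $m\ge M$, for large $q$ we have

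$$G/n=N^{16-2D}M^{-\kappa}\ge m^{-\kappa-\varepsilon}.$$

So the accuracy in the theorem suffices to decide Set Cover. ∎

*Theorem 2(b).* Take $\sigma=1$, $n'=\lceil m^{1/a}\rceil$ and $\beta=\lceil(n')^\rho\rceil$. Then $\lfloor(n')^a\rfloor=m$. Since $a<\rho$ and $\rho+a\kappa<1$, for large $q$ we have

$$\beta\ge m^{\rho/a}\ge N^DM,\qquad n\le2N^D(n')^{\rho+a\kappa}\le n'.$$

Append $n'-n$ samples with $x_i=0$ and $\bar y_i=0$. This preserves normalization, and their noise adds the same constant to every objective value. The resulting instance has $n'$ samples and the required $m$ and $\beta$. Since $G\ge1$, the theorem follows. ∎

*Remark 3.3.* Under the randomized Exponential Time Hypothesis, the gap problem has no randomized algorithm running in time $2^{N^c}$, for some $c\in(0,1)$. Take $\log M$ of order $N^{c/2}$ in the proof of Theorem 1(b). The whole procedure then runs in time $2^{O(N^{c/2})}$, and the factor $N^{2D}$ is polylogarithmic in $m$.

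## 6. Concluding Remarks

In fixed dimension, the convex program of Pilanci and Ergen attains the best exponents available to polynomial-time training. This holds both for the optimality gap at a given width and for the width at which noisy problems can be solved to arbitrary precision. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither backpropagation run for polynomial time nor a larger efficient relaxation improves them in the worst case.

The results have limits. The hard inputs come from a distribution designed for the reduction, so natural distributions may be easier. The hard instances have $\beta$ close to $n^\rho$, and we do not know the optimal exponent when $\beta$ is proportional to $n$. The reduction needs $d\ge3$ and allows only a constant factor of extra width. It would be interesting to find the full tradeoff when the trained network is polynomially wider than the one it competes with.

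## A. Appendix

### A.1 Packing activation patterns

This argument follows Matoušek (1996) and Siegel (2023). We use the packing lemma in the following form (Haussler, 1995; Matoušek, 1999, Chapter 5). Suppose a finite set system has $O(k^{d-1})$ traces on every set of $k$ points. Then a subfamily whose members pairwise differ on at least a fraction $h$ of the points has $O(h^{-(d-1)})$ members. Closed halfspaces through the origin satisfy the hypothesis.

Take a finite set of unit vectors that is $h$-separated in $\varrho$. Let the ground set consist of many labeled copies of the data and equally many uniform random points of the sphere. A uniform point separates the halfspaces of $u$ and $w$ with probability at least $\|u-w\|_2/\pi$. By the law of large numbers, for some such ground set every pair of halfspaces differs on at least a fraction $h/8$ of the points. The packing lemma gives the bound $Ch^{-(d-1)}$.

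### A.2 Gaussian measure of the polar set

We prove (6). For $j\ge0$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated set in $\varrho$, so that $|\mathcal N_j|\le C2^{j(d-1)}$. For $j\ge1$, give each $w\in\mathcal N_j$ a parent $w^-\in\mathcal N_{j-1}$ within distance $2^{1-j}$. Define

$$Y_{0,w}=X^TD(w)g,\qquad Y_{j,w}=X^T\big(D(w)-D(w^-)\big)g .$$

To each pair $(j,w)$ attach $d+1$ centered Gaussian variables: $w^TY_{j,w}$ and the coordinates of $2^{1-j}Y_{j,w}$. By (5) and the definition of $\varrho$, each has standard deviation at most $s_j=\sqrt n\,2^{3(1-j)/2}$.

Fix an integer $J\ge0$. Let $E$ be the event that, for every $j$, all variables at level $j$ have magnitude at most $s_J2^{-|j-J|/2}$. The ratio of this bound to $s_j$ is $4^{j-J}$ for $j\le J$ and $2^{j-J}$ for $j>J$.

By the inequality of Šidák (1967), the probability that centered jointly Gaussian variables all lie in symmetric intervals is at least the product of the individual probabilities. Hence

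$$-\log\mathbb P(E)\le C\sum_{j\le J}2^{j(d-1)}(1+J-j)+C\sum_{j>J}2^{j(d-1)}e^{-4^{j-J}/2}\le C2^{J(d-1)}.$$

Let $u\in\mathcal N_k$ have ancestors $w_0,\dots,w_k=u$. Then $\|u-w_j\|_2\le2^{1-j}$. On $E$,

$$|g^T(Xu)_+|=\Big|\sum_{j\le k}\big(w_j^TY_{j,w_j}+(u-w_j)^TY_{j,w_j}\big)\Big|\le(1+\sqrt d)\sum_{j\ge0}s_J2^{-|j-J|/2}\le Cs_J .$$

The nets are dense, so this holds for all unit vectors $u$. Choose the least $J$ for which the last bound is at most $n^\rho/4$. Then $E$ implies $g\in\frac14n^\rho\mathcal K^\circ$, and

$$2^{J(d-1)}\le C\big(n^{1/2-\rho}\big)^{2(d-1)/3}=Cn^\rho .\qquad∎$$

### A.3 Proof of Lemma 7

We use spherical harmonics, as in Bourgain et al. (1989). On even functions, $T$ is half the cosine transform. It acts on harmonics of even degree $l$ by a nonzero scalar $t_l$ with

$$|t_l|=c_d\,\frac{|\Gamma((l-1)/2)|}{\Gamma((l+d+1)/2)}\ge c\,(1+l)^{-(d+2)/2}$$

(Groemer, 1996, Section 3.4).

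Expand $\psi=\sum_l\psi_l$ in even harmonics and set $\zeta=\sum_l\psi_l/t_l$. Apply Parseval's identity to $\psi$ and to its image under the $d$th power of the spherical Laplacian. This gives

$$\sum_l(1+\delta l)^{4d}\|\psi_l\|_{L^2}^2\le Cs .$$

Since $1+l\le(1+\delta l)/\delta$, the $L^2$ bound follows.

Next, $\|\psi_l\|_\infty\le C(1+l)^{(d-2)/2}\|\psi_l\|_{L^2}$. We may assume $s\le1$, so Cauchy–Schwarz gives

$$\|\zeta\|_\infty\le C\sum_l(1+l)^d\|\psi_l\|_{L^2}\le C\Big(\sum_l\frac{(1+l)^{2d}}{(1+\delta l)^{4d}}\Big)^{1/2}\le C\delta^{-(2d+1)/2}.$$

The same estimate bounds the terms of degree above $l_0$ by $C\delta^{-2d}l_0^{1/2-d}$. So a degree polynomial in $1/\delta$ and $1/\varepsilon$ gives accuracy $\varepsilon$. Each remaining $\psi_l(\xi)$ is the integral of $\psi$ against a Gegenbauer polynomial. The integrand has a polynomially bounded Lipschitz constant and the dimension is fixed, so a Riemann sum evaluates it in polynomial time. ∎
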